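\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dist}[1]{\langle#1\rangle}

\title{Ghost Particles and a Quadratic Threshold for\\ Dynamic Spike Super-resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of uniformly moving particles from $m$ equally spaced frames by total variation minimization in phase space. Even if every frame is perfectly resolved, recovery may fail because mass can be transferred to ghost particles. We ask how many particles with positive weights are needed for this to happen, and show that the answer is $m^{2+o(1)}$. The main result is a configuration of $O(m^2\log^{13}m)$ particles that is not recovered at any cutoff frequency; the classical construction needs order $m^3$. Conversely, a one-sided version of a recent bound in discrete tomography shows that fewer than $(1/8-o(1))m^2$ particles are always recovered, however many ghost particles they produce. If the weights are allowed to cancel, failure already occurs with $O(m\log m)$ particles.
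\end{abstract}

\section{Introduction}

An imaging system records only the low frequencies of a scene. When the scene consists of finitely many point sources, the lost details can often be restored by selecting the measure of least total variation compatible with the data. This procedure is exact for well separated sources \cite{CF}, and for positive sources whose number is small compared with the cutoff frequency \cite{dCG}.

Motivated by ultrafast ultrasound imaging, Alberti, Ammari, Romero and Wintz \cite{AARW} extended it to sources moving with constant velocities. Their unknown is a measure on the space of positions and velocities, and a single convex problem is solved for all frames at once. They prove exact recovery under two assumptions: some frames admit static dual certificates, and there are no \emph{ghost particles}, that is, spurious trajectories that meet a true particle in each of these frames. Related results concern Fourier sampling along radial lines \cite{DDP}, dimension reduction \cite{HSW} and resolution limits under noise \cite{LA}.

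With $m$ frames, ghost particles can appear as soon as there are $m$ true particles. It is shown in \cite{AARW} that a suitable arrangement of $m$ particles and $m$ ghosts destroys uniqueness, and an example is given for $m=3$. The same paper also exhibits a configuration whose ghosts are harmless. This leads to a quantitative question: \emph{if $m$ equally spaced frames are all resolved exactly, how many positive particles does it take for the ghosts to defeat the convex problem?}

The closest results come from discrete tomography, since a frame is a projection of the phase space. The argument of R\'enyi and Heppes \cite{Renyi,Heppes} shows that at least $m$ particles are needed. In the other direction, the classical product of $m$ binomials (see \cite{HT}) gives an example with order $m^3$ particles. Alpers and Larman \cite{AL} found two lattice sets of size $O(m^{3+\epsilon})$ with the same projections in $m$ suitable lattice directions, whereas for generic directions such sets have superpolynomial size \cite{MPS}. Very recently, catalecticants and the $2$-adic valuation were used in \cite{Quad} to prove that a nonzero finitely supported function with vanishing line sums in $m$ lattice directions has at least $cm^2$ points in its support. Our question is one-sided: we count the true particles only, and the competing minimizer may have any number of atoms.

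In this paper we determine the answer up to a logarithmic factor: it lies between $(1/8-o(1))m^2$ and $Cm^2\log^{13}m$. The main contribution is the upper bound. As far as we know, no example of less than cubic order was available. We place the particles on pieces of sparse sublattices inside an ellipse, with a density that increases towards the boundary, and show that their mass can be moved to the remaining grid points without altering any frame. For the lower bound we use the same tools as \cite{Quad}, together with a positivity argument that isolates the true particles. We include its proof, but claim no novelty for that method.

The rest of the paper is arranged in four sections. Section~\ref{sec:setting} recalls the model. Section~\ref{sec:failure} contains the construction. Section~\ref{sec:exact} proves the matching recovery result and discusses its hypotheses, in particular the effect of cancellations between weights. Section~\ref{sec:conclusion} lists what remains open.

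\section{The setting}\label{sec:setting}

\subsection{The phase-space model}

We follow \cite{AARW}, taking the time step equal to $1$. The \emph{frames} are the integers $k\in\{-K,\dots,K\}$, and $m=2K+1$ is their number. Set
\[
\pi_k(x,v)=x+kv,\qquad
\Omega=\{(x,v)\in\R^{2d}:\pi_k(x,v)\in[0,1]^d\text{ for every frame }k\}.
\]
The push-forward $\pi_k\lambda$ of a measure $\lambda$ is its $k$-th \emph{snapshot}, and $\norm\lambda$ is its total variation. The unknown is
\[
\omega=\sum_{i=1}^N w_i\delta_{(x_i,v_i)},
\]
with distinct particles $(x_i,v_i)\in\Omega$ and nonzero weights $w_i\in\C$. Write $\ee(t)=e^{2\pi \mathrm{i}t}$, and let $\mathcal F\nu$ be the vector of the integrals $\int\ee(-l\cdot y)\,d\nu(y)$ for $l\in\Z^d$ with $\norm{l}_\infty\le f_c$. The \emph{static} problem at frame $k$ is
\begin{equation}\label{eq:static}
\min_{\nu\in\mathcal M([0,1]^d)}\norm\nu\quad\text{subject to }\mathcal F\nu=\mathcal F\pi_k\omega,
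\end{equation}
and the \emph{dynamical} problem is
\begin{equation}\label{eq:dyn}
\min_{\lambda\in\mathcal M(\Omega)}\norm\lambda\quad\text{subject to }\mathcal F\pi_k\lambda=\mathcal F\pi_k\omega\text{ for every frame }k.
\end{equation}

\begin{definition}
Frame $k$ is \emph{resolved} if $\pi_k\omega$ is the unique solution of \eqref{eq:static}. We denote by $N(m)$ the least $N$ for which there exist $f_c$ and $\omega$, with $N$ particles and positive weights, such that all frames are resolved but $\omega$ is not the unique solution of \eqref{eq:dyn}.
\end{definition}

\begin{rem}\label{rem:resolved}
If the weights are positive, the particles lie in the interior of $\Omega$ and $f_c\ge N$, then all frames are resolved. Indeed, the frequency $l=0$ forces any minimizer of \eqref{eq:static} to be positive. Let $y_i$ be the distinct positions at frame $k$. Testing against $\prod_i\sum_{r=1}^d\sin^2\pi(y-y_i)_r$ shows that the minimizer is supported on the $y_i$, and omitting one factor at a time determines its weights.
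\end{rem}

\subsection{Invisible measures}\label{sub:invisible}

\begin{definition}
A finitely supported real measure $h$ on $\R^2$ is \emph{invisible} at a set of frames $\calK$ if $\pi_kh=0$ for all $k\in\calK$. When $\calK$ is not mentioned, it is the set of all frames.
\end{definition}

If $h=h^+-h^-$ is invisible, then $h^+$ and $h^-$ have the same snapshots. Our task is to make the support of $h^-$ as small as possible.

We identify finitely supported measures on $\Z^2$ with Laurent polynomials, with $\delta_{(x,v)}$ corresponding to $X^xV^v$, so that products are convolutions. The coefficient of $P$ at $z\in\Z^2$ is $P[z]$. For a function $\chi$ on $\Z^2$, we write $\chi\odot P$ for the polynomial with coefficients $\chi(z)P[z]$. Put
\[
u_k=(k,1),\qquad Z_k=X^kV,\qquad k\in\Z .
\]
Since $\pi_{-k}u_k=0$ and the set of frames is symmetric, a real Laurent polynomial is invisible if it is divisible by $1-Z_k$ for every frame $k$ (cf.\ \cite{HT}). The cubic example mentioned above is $\prod_{|k|\le K}(1-Z_k)$.

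\section{Failure of recovery with few particles}\label{sec:failure}

The construction starts from a periodic example. Let $p$ be prime and $\Lambda=\{(x,v)\in\Z^2:x\equiv av \bmod p\}$. If $k\not\equiv a \bmod p$, every $p$-th point of a lattice line with direction $u_k$ belongs to $\Lambda$. Thus $1-p\mathbf 1_\Lambda$ has mean zero along these lines, and is negative only on a proportion $1/p$ of the points. On a grid of about $m^3$ points, with $p$ comparable to $m$, this suggests $m^2$ particles.

The difficulty is to truncate this function while keeping both the exact cancellation and the sign. We first build localized copies that are exactly invisible and have the right sign up to a small error. We then add them in such a way that their positive parts absorb all the errors.

Throughout this section $m$ is sufficiently large. The letter $C$ and the $O$-notation stand for absolute constants, and $\dist t$ is the distance from $t$ to $\Z$.

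\subsection{The configuration}

Set $\ell=\lceil\log m\rceil$ and $L=m\ell^6$. For $z=(x,v)$ define
\[
\bar z=\Bigl(\frac{x}{mL},\frac vL\Bigr),\qquad \rho(z)=1-|\bar z|^2 .
\]
Our grid is $D=\{z\in\Z^2:\rho(z)>0\}$. Its cardinality is comparable to $mL^2$, and in particular is at most $m^4$. Errors will be measured with the weight
\[
W(z)=\exp\bigl(\ell^3/\rho(z)\bigr),\qquad z\in D .
\]
For each $\vartheta\in\{1,\frac12,\frac14,\dots\}$ with $\vartheta\ge1/m$, choose a prime $p_\vartheta\in[50m\vartheta,100m\vartheta]$ by Bertrand's postulate. The particles will belong to
\[
T=\{z\in D:\rho(z)\le 1/m\}\cup\bigcup_\vartheta\bigl\{(x,v)\in D:\rho(x,v)\le2\vartheta,\ p_\vartheta\mid x(2x-v)\bigr\}.
\]

\begin{lem}\label{lem:count}
We have $|T|\le Cm^2\ell^{13}$. In particular, $T\ne D$.
\end{lem}

\begin{proof}
For an integer $|v|<L$ and $t>0$, the set $\{x\in\R:0<\rho(x,v)\le t\}$ consists of at most two intervals, of total length at most $2mLt(1-v^2/L^2)^{-1/2}$. The sum of these lengths over $v$ is $O(tmL^2)$. Hence the first set in the definition of $T$ has $O(L^2)$ points. In the set with index $\vartheta$, the coordinate $x$ lies in at most two classes modulo $p_\vartheta$ for each $v$, which gives $O(\vartheta mL^2/p_\vartheta+L)=O(L^2)$ points. There are $O(\ell)$ values of $\vartheta$.
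\end{proof}

\subsection{Three auxiliary polynomials}

The first polynomial is a discrete form of a classical bump function of Ingham \cite{Ingham}.

\begin{lem}\label{lem:bump}
For every $S\ge2$ there is a polynomial $\gamma_S$ in one variable, of degree at most $2S(1+\log S)$, whose coefficients are nonnegative and sum to $1$, such that
\[
|\gamma_S(\ee(\theta))|\le e^{1-S\dist\theta},\qquad\theta\in\R .
\]
\end{lem}

\begin{proof}
Take the product of the polynomials $(1+X+\dots+X^{n_i-1})/n_i$, where $n_i=\lceil eS/(2i)\rceil$ and $1\le i\le S/2$. Its degree is at most $\sum_ieS/(2i)$. At $\ee(\theta)$, the $i$-th factor has modulus at most $\min\{1,1/(2n_i\dist\theta)\}$. This is at most $1/e$ for the $\lfloor S\dist\theta\rfloor$ indices $i\le S\dist\theta$.
\end{proof}

The other two polynomials serve to remove a group of frames. In the next two lemmas $p\le100m$ is a prime, $a\in\Z$, and polynomials are evaluated at the point of the unit torus determined by
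\begin{equation}\label{eq:point}
X=\ee(\eta-j/p),\qquad Z_a=\ee(\xi),\qquad\text{where }1\le j<p,\quad \xi,\eta\in\R .
\end{equation}

\begin{lem}\label{lem:tangent}
Let $U=\frac1p\prod_{k=a+1}^{a+p-1}(1-Z_k)$ and $t=p\dist\xi+p^2\dist\eta$. At the point \eqref{eq:point} we have $|1-U|\le e^{8\ell t-1}$.
\end{lem}

\begin{proof}
Since $\prod_{r=1}^{p-1}(1-\ee(-rj/p))=p$, we can write
\[
U=\prod_{r=1}^{p-1}\frac{1-\ee(\xi+r\eta-rj/p)}{1-\ee(-rj/p)}=\prod_{r=1}^{p-1}(1+\epsilon_r),
\qquad |\epsilon_r|\le\frac{2\pi t/p}{4\dist{rj/p}} .
\]
Thus $\sum_r|\epsilon_r|\le\pi t(1+\log p)\le4\ell t$, and $|1-U|\le e^{4\ell t}-1$. Finally, $e^y-1\le ye^y\le e^{2y-1}$ for $y\ge0$.
\end{proof}

\begin{lem}\label{lem:block}
Let $b$ be a set of $p$ consecutive integers, $\varepsilon\in\{-1,1\}$ and $M=p\ell^5$. There is a real polynomial $E_b$ in the variables $Z_k^\varepsilon$, $k\in b$, with the following properties:
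\begin{enumerate}
\item[(i)] $1-E_b$ is divisible by $1-Z_k$ for every $k\in b$;
\item[(ii)] every monomial of $E_b$ has degree between $M$ and $2M$ in these variables;
\item[(iii)] $|E_b|\le m^C\exp(10\ell p^2\dist\eta)$ at the point \eqref{eq:point}.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Pi(\zeta)=\prod_{k\in b}(1-\zeta Z_k^\varepsilon)$, and let $H(\zeta)$ consist of the terms of degree less than $M$ in the power series of $1/\Pi(\zeta)$. Set $E_b=1-\Pi(1)H(1)$. Then (i) is clear. The polynomial $1-\Pi H$ contains only powers $\zeta^i$ with $M\le i<M+p$, and the coefficient of $\zeta^i$ is homogeneous of degree $i$. This gives (ii).

For (iii) we argue as in Koksma's inequality. Fix $|\zeta|=1-1/M$. The function $g(\theta)=\log|1-\zeta\ee(\theta)|$ has mean zero on $\R/\Z$ and total variation at most $2\log(2M)$. At the point \eqref{eq:point} we have $Z_k^\varepsilon=\ee(\theta_k)$, where $\theta_k$ is within $p\dist\eta$ of a point $\theta_k'$, and the $\theta_k'$ form a coset of $\frac1p\Z/\Z$. The arcs of length $1/p$ centered at the $\theta'_k$ tile the circle. The difference between $g(\theta_k)$ and the average of $g$ on the $k$-th arc is at most the variation of $g$ on the concentric arc of radius $p\dist\eta+1/(2p)$. No point belongs to more than $2p^2\dist\eta+2$ of these larger arcs. Therefore
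\[
\bigl|\log|\Pi(\zeta)|\bigr|=\Bigl|\sum_{k\in b}g(\theta_k)\Bigr|\le4(1+p^2\dist\eta)\log(2M)\le5\ell(1+p^2\dist\eta).
\]
By Cauchy's estimate, the coefficients of $\Pi$ and $H$ are bounded by $4\exp(5\ell(1+p^2\dist\eta))$. Summing them gives (iii).
\end{proof}

\subsection{Local invisible measures}

\begin{prop}\label{prop:local}
For every $z_0\in D\setminus T$ there is an invisible measure $h$, supported in $D$, such that
\begin{equation}\label{eq:local}
h[z_0]\,W(z_0)>\sum_{z\in D\setminus T}h^-[z]\,W(z).
\end{equation}
\end{prop}

\begin{proof}
Write $\bar z_0=(\alpha_1,\alpha_2)$ and $\rho_0=\rho(z_0)>1/m$. Take $\vartheta$ with $\vartheta/2<\rho_0\le\vartheta$ and let $p=p_\vartheta$, so that
\[
50m\rho_0\le p\le200m\rho_0 .
\]

\emph{Step 1: sorting the frames.} The quantity
\[
\kappa(k)=L\,\bar z_0\cdot\bar u_k=\alpha_1k/m+\alpha_2
\]
measures how far $u_k$ is from being tangent to the level curve of $\rho$ through $z_0$. We claim that
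\begin{equation}\label{eq:sublevel}
\text{for $t\ge4\rho_0$, at most $5mt$ frames satisfy $|\kappa(k)|\le t$.}
\end{equation}
This is trivial if $t\ge1/4$. Suppose that $t<1/4$ and that there is such a frame. Then $|\bar z_0|^2>15/16$ and $|\alpha_2|\le1/4+|\alpha_1|/2$, which force $|\alpha_1|\ge1/2$. The number of such frames is therefore at most $4mt+1\le5mt$.

Let $I$ be the set of frames with $|\kappa(k)|\le4\rho_0$. It is an interval of at most $2p/5$ integers, so it misses one of the two residue classes $0$ and $(p+1)/2$ modulo $p$. Hence there is an integer $a$ in one of these classes with $I\subseteq\{a+1,\dots,a+p-1\}$; we take $a=0$ if $I$ is empty. Let $\Lambda=\{(x,v)\in\Z^2:x\equiv av\bmod p\}$. By the definition of $T$,
\begin{equation}\label{eq:inT}
\{z\in\Lambda:0<\rho(z)\le2\rho_0\}\subseteq T,\qquad\text{and so }z_0\notin\Lambda .
\end{equation}

The remaining frames form at most two intervals, one for each sign of $\kappa$. Cover each interval by as few adjacent \emph{blocks} of $p$ consecutive integers as possible. Start at the endpoint where $|\kappa|$ is smallest, and proceed in the direction in which $|\kappa|$ does not decrease; the last block may extend beyond the frames. Then $\kappa$ has constant sign on each block, and
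\begin{equation}\label{eq:rank}
|\kappa(k)|\ge4r\rho_0\qquad\text{on the $r$-th block of either interval.}
\end{equation}
Indeed, the minimum $t$ of $|\kappa|$ on this block is attained at its first element, which is a frame. We have $t>4\rho_0$, and \eqref{eq:sublevel} gives $5mt\ge(r-1)p$, that is, $t\ge10(r-1)\rho_0$.

Since $|\kappa|\le2$ on the frames, there are at most $n=\lfloor1/\rho_0\rfloor$ blocks in total. For each block $b$, take $E_b$ from Lemma~\ref{lem:block} with the sign $\varepsilon_b$ opposite to that of $\kappa$ on $b$. The vectors $\varepsilon_bu_k$, $k\in b$, then point towards the inside of the ellipse.

\emph{Step 2: definition of $h$.} Let $R=20\ell$ and $\sigma=8\ell R$. With $U$ as in Lemma~\ref{lem:tangent}, put
\[
B_0=\gamma_{\sigma p}(Z_a)\,\gamma_{\sigma p^2}(X),\qquad F=(1-U)^R
\]
if $I\ne\emptyset$, and $B_0=1$, $F=0$ otherwise. Let $\gamma=\gamma_{10\ell p^2}(X)$, let $s=O(p^2\ell^2)$ be its degree, and let $\Gamma=\gamma^n$. Choose $w_*\in\Z^2$ and $x_1\in\Z$ where the coefficients of $B_0$ and $\gamma$, respectively, are largest. Let $x_*\in[0,ns]$ be an integer, to be fixed in Step~4, and define $B\ge0$ by
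\[
B[z]=(B_0\Gamma)[z-z_0+w_*+(x_*,0)].
\]
Finally, set
\[
\chi=1-p\mathbf 1_\Lambda,\qquad G=(1-F)\prod_b(1-E_b),\qquad h=(\chi\odot B)\,G .
\]
If $I\neq\emptyset$, then $U$ divides $1-F$. Hence $1-Z_k$ divides $G$ for every frame $k$, and $h$ is invisible.

We compare $h$ with $\chi\odot B$. Expand $G=1+\sum_JG_J$, where $J$ runs over all sets of blocks and
\[
G_\emptyset=-F,\qquad G_J=(1-F)\prod_{b\in J}(-E_b)\quad\text{for }J\ne\emptyset .
\]
Also, $\chi=-\sum_{j=1}^{p-1}\chi_j$, where $\chi_j(x,v)=\ee(j(x-av)/p)$. As $\chi_j$ is a character,
\begin{equation}\label{eq:error}
\mathcal E:=h-\chi\odot B=-\sum_{j,J}\chi_j\odot\bigl(B\,(\chi_j^{-1}\odot G_J)\bigr).
\end{equation}
Up to translation, $B\,(\chi_j^{-1}\odot G_J)$ equals $Q_{j,J}\,\gamma^{n-i}$, where $i=|J|$ and
\[
Q_{j,J}=B_0\,\gamma^i\,(\chi_j^{-1}\odot G_J).
\]
The value of $\chi_j^{-1}\odot G_J$ at $X=\ee(\eta)$, $Z_a=\ee(\xi)$ is the value of $G_J$ at the point \eqref{eq:point}. If $I\ne\emptyset$, Lemmas~\ref{lem:bump} and~\ref{lem:tangent} bound the corresponding values of $B_0$ and $F$ by $\min\{1,e^{2-\sigma t}\}$ and $e^{\sigma t-R}$. Likewise, by Lemmas~\ref{lem:bump} and~\ref{lem:block}, each factor $\gamma$ cancels the exponential growth of one factor $E_b$. A coefficient of a Laurent polynomial is bounded by its supremum on the torus, so
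\begin{equation}\label{eq:coeff}
|Q_{j,\emptyset}[w']|\le e^{2-R},\qquad |Q_{j,J}[w']|\le m^{Ci}\quad\text{if }i\ge1 ,
\end{equation}
for all $w'$. Moreover, since $\gamma[x_1]\ge1/(s+1)$,
\begin{equation}\label{eq:dominate}
\gamma^{n-i}[x]\le(s+1)^i\,\Gamma[x+ix_1].
\end{equation}

Let $A_i$ be the set of vectors $w'-w_*-(ix_1,0)$, where $w'$ is in the support of some $Q_{j,J}$ with $|J|=i$. For $i=0$ we also allow $w'$ in the support of $B_0$. The terms of \eqref{eq:error} with $|J|=i$, and also $B$ when $i=0$, are supported on the points
\begin{equation}\label{eq:z}
z=z_0+(x-x_*,0)+w,\qquad x\in\{0,\dots,ns\},\quad w\in A_i .
\end{equation}

\emph{Step 3: the weight at the points \eqref{eq:z}.} Every $w\in A_i$ is a sum of
\begin{enumerate}
\item[(a)] $O(p\ell^3)$ vectors $\pm u_k$ with $a\le k<a+p$, and none if $I=\emptyset$;
\item[(b)] one vector $(x',0)$ with $|x'|=O((i+1)p^2\ell^3)$;
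\item[(c)] for each of $i$ distinct blocks $b$, between $M$ and $2M$ vectors $\varepsilon_bu_k$ with $k\in b$.
\end{enumerate}
In (a) we have $|\kappa(k)|\le4\rho_0+p/m=O(\rho_0)$. Thus (a) and (b) contribute $O((i+1)\rho_0^2\ell^{-3})$ to $\bar z_0\cdot\bar w$. The indices $r$ in \eqref{eq:rank} of $i$ distinct blocks add up to at least $i^2/4$. Thus the contribution of (c) is at most $-i^2\rho_0M/L\le-50i^2\rho_0^2/\ell$.

All the integers $k$ involved are $O(m)$, so $|\bar u_k|=O(1/L)$. Since $i\le n\le1/\rho_0$ and $ns/(mL)=O(\rho_0\ell^{-4})$, we obtain
\[
|\bar z-\bar z_0|=O(\rho_0\ell^{-3}+i\rho_0\ell^{-1}).
\]
Insert these estimates in $\rho(z)=\rho_0-2\bar z_0\cdot(\bar z-\bar z_0)-|\bar z-\bar z_0|^2$. For large $m$ this gives
\[
\rho(z)\ge\rho_0(1-y+g_i),\qquad
y=\frac{2\alpha_1(x-x_*)}{mL\rho_0},\qquad
g_i=\begin{cases}-C\rho_0\ell^{-3},&i=0,\\ i\rho_0/\ell,&i\ge1.\end{cases}
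\]
Here $y=O(\ell^{-4})$ and $|g_i|\le1/\ell$. Hence all the points \eqref{eq:z} lie in $D$. In particular $h$ is supported in $D$, and $|A_i|\le m^4$. For $i=0$ the same estimates give $\rho(z)\le2\rho_0$. By \eqref{eq:inT} and the choice of $w_*$, it follows that
\begin{equation}\label{eq:main}
\chi\odot B\ge0\ \text{ on }D\setminus T,\qquad (\chi\odot B)[z_0]=B[z_0]\ge m^{-4}\,\Gamma[x_*].
\end{equation}

Next, $(1-u)^{-1}\le1+u+2u^2$ for $|u|\le1/2$, so
\[
\log\frac{W(z)}{W(z_0)}\le\frac{\ell^3}{\rho_0}\bigl(y+4y^2-g_i+4g_i^2\bigr).
\]
Put $\beta=2\alpha_1\ell^3/(mL\rho_0^2)$. Since $ns^2=O(\rho_0^3m^4\ell^4)$, the term $4\ell^3y^2/\rho_0$ is $O(\ell^{-5})(x-x_*)^2/(ns^2)$. We conclude that
\begin{equation}\label{eq:weight}
W(z)\le C\,W(z_0)\exp\Bigl(\beta(x-x_*)+\frac{(x-x_*)^2}{ns^2}-\frac{i\ell^2}{2}\Bigr).
\end{equation}

\emph{Step 4: choice of $x_*$ and conclusion.} Let $\Gamma_\beta$ be the probability distribution proportional to $\Gamma[x]e^{\beta x}$. It is the law of a sum of $n$ independent variables with values in $[0,s]$; call its mean $x_\beta$. By Chebyshev's inequality we may choose $x_*$ with
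\[
|x_*-x_\beta|\le s\sqrt n,\qquad \Gamma_\beta[x_*]\ge\frac1{2(ns+1)} .
\]
By Hoeffding's inequality \cite{Hoeffding},
\[
\Gamma_\beta[x]\le\exp\Bigl(-\frac{2(x-x_\beta)^2}{ns^2}\Bigr)\le\exp\Bigl(2-\frac{(x-x_*)^2}{ns^2}\Bigr).
\]
Now $\Gamma[x]e^{\beta(x-x_*)}=\Gamma[x_*]\,\Gamma_\beta[x]/\Gamma_\beta[x_*]$ and $ns+1\le m^3$. Thus \eqref{eq:weight} gives, for every $w\in A_i$,
\[
\sum_{x=0}^{ns}\Gamma[x]\,W\bigl(z_0+(x-x_*,0)+w\bigr)\le Cm^6\,\Gamma[x_*]\,W(z_0)\,e^{-i\ell^2/2}.
\]
In \eqref{eq:error} there are fewer than $100m$ values of $j$, and at most $m^i$ sets $J$ of size $i$. Using \eqref{eq:coeff}, \eqref{eq:dominate} and $|A_i|\le m^4$, we get
\begin{align*}
\sum_{z\in D}|\mathcal E[z]|\,W(z)
&\le Cm^{11}\,\Gamma[x_*]\,W(z_0)\Bigl(e^{-R}+\sum_{i\ge1}m^{Ci}e^{-i\ell^2/2}\Bigr)\\
&\le Cm^{-9}\,\Gamma[x_*]\,W(z_0).
\end{align*}
Since $h=\chi\odot B+\mathcal E$, this estimate and \eqref{eq:main} imply \eqref{eq:local}.
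\end{proof}

\subsection{Main result}

We now assemble the local measures.

\begin{thm}\label{thm:failure}
Let $d\ge1$ and let $m=2K+1$ be sufficiently large. There is a configuration of
\[
N\le Cm^2\log^{13}m
\]
particles in the interior of $\Omega$ with the following property. For every choice of positive weights and every $f_c$, problem \eqref{eq:dyn} has infinitely many solutions with the same snapshots as $\omega$. For a suitable choice of positive weights, one of these solutions has no atom in common with $\omega$.
\end{thm}

\begin{proof}
For $z\in D\setminus T$, let $h_z$ be given by Proposition~\ref{prop:local}, normalized so that $h_z[z]=1$. Consider the nonnegative matrix $P(z,z')=h_z^-[z']$, indexed by $D\setminus T$. By \eqref{eq:local} we have $PW<W$ entrywise, so the spectral radius of $P$ is less than $1$. The vector $c=\sum_{r\ge0}(P^\top)^r\mathbf 1$ is therefore well defined and nonnegative, and $c-P^\top c=\mathbf 1$. The invisible measure $h=\sum_zc_zh_z$ satisfies
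\[
h[z']\ge c_{z'}-\sum_zc_zP(z,z')=1,\qquad z'\in D\setminus T .
\]
By Lemma~\ref{lem:count}, $h$ is nonzero and $h^-$ has at most $Cm^2\ell^{13}$ atoms. Also $h^-\ne0$, because $h$ has total mass zero.

Transport $h$ to the interior of $\Omega$ by the map
\begin{equation}\label{eq:shrink}
(x,v)\mapsto\bigl((\tfrac12+\epsilon x,\tfrac12,\dots,\tfrac12),(\epsilon v,0,\dots,0)\bigr),
\end{equation}
with $\epsilon>0$ small. Its snapshots still vanish. Take the atoms of $h^-$ as particles, with arbitrary positive weights. For all small $t\ge0$, the measure $\omega+th$ is positive and has the same snapshots as $\omega$. It is a minimizer, since the frequency $l=0$ shows that every feasible measure has norm at least $\omega(\Omega)$. If $\omega=h^-$, we may take $t=1$ and obtain $h^+$.
\end{proof}

\section{Exact recovery in presence of ghost particles}\label{sec:exact}

\subsection{A one-sided bound for invisible measures}

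Let $\calK$ be a nonempty set of frames. Define
\[
N_*(\calK)=\max\ \tfrac12\bigl(s_0-4\log_2|\calK|\bigr)_+\bigl(s_1-4\log_2|\calK|\bigr)_+ ,
\]
where the maximum is over all residue classes modulo powers of two, and $s_0$ and $s_1$ count the elements of $\calK$ inside and outside the class.

If $\calK$ consists of all $m$ frames, the class of even integers gives $N_*(\calK)\ge(1/8-o(1))m^2$. For an arbitrary $\calK$ with at least two elements, start from $\Z$ and repeatedly pass to the more populated of the two subclasses, until at most $2|\calK|/3$ elements remain. More than $|\calK|/3$ elements then remain, so $N_*(\calK)\ge(1/9-o(1))|\calK|^2$.

The next proposition is a one-sided counterpart of the support bound in \cite{Quad}.

\begin{prop}\label{prop:lower}
If $h\ne0$ is invisible at $\calK$, then $h^-$ has at least $N_*(\calK)$ atoms.
\end{prop}

\begin{proof}
Fix a class $c$ modulo $2^q$, and set $t_k=2^{1-q}(k-c)$. After the change of variables $(x,v)\mapsto(x+cv,2^{q-1}v)$, the push-forward of $h$ under $x+t_kv$ vanishes for every $k\in\calK$. Fix a non-archimedean absolute value $|\cdot|_2$ on $\C$ extending the $2$-adic one. Then $|t_k|_2\le1/2$ for $s_0$ frames, and $|t_k|_2\ge1$ for the other $s_1$.

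Let $n\ge1$ be the least degree of a polynomial with nonzero integral against $h$, and let $a_j=\int x^{n-j}v^j\,dh$. The polynomial
\[
f(t)=\int(x+tv)^n\,dh=\sum_{j=0}^n\binom nja_jt^j
\]
is nonzero and vanishes at every $t_k$. Consider the convex functions
\[
\phi(r)=\max_j\bigl(\log_2|a_j|_2+jr\bigr),\qquad
\psi(r)=\max_j\Bigl(\log_2\Bigl|\binom nja_j\Bigr|_2+jr\Bigr).
\]
Any power of two dividing $\binom nj$ is at most $n$, so $0\le\phi-\psi\le\log_2n$. By Gauss's lemma, $\psi(r)$ equals a constant plus the sum of $\max\{r,\log_2|\zeta|_2\}$ over the roots $\zeta$ of $f$. Its slopes on $(-1,0)$ thus lie between $s_0$ and $n-s_1$.

Let $n_0$ be the left derivative of $\phi$ at $-1/2$, and let $n_1=n-n_0$. Comparing $n_0$ with the difference quotients of $\phi$ on $[-1,-1/2]$ and $[-1/2,0]$ gives
\begin{equation}\label{eq:n01}
n_0\ge s_0-2\log_2n,\qquad n_1\ge s_1-2\log_2n .
\end{equation}
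For $r$ slightly smaller than $-1/2$, the maximum defining $\phi(r)$ is attained only at $j=n_0$. That is,
\begin{equation}\label{eq:dominant}
|a_{n_0+u}|_2<2^{-ur}|a_{n_0}|_2\qquad\text{for }u\ne0 .
\end{equation}

Let $\mathcal P$ be the real span of the monomials $x^iv^j$ with $i\le n_1$ and $j\le n_0$. We claim that the bilinear form $\int QQ'\,dh$ is nondegenerate on $\mathcal P$. The pairing of $x^iv^j$ with $x^{n_1-i'}v^{n_0-j'}$ vanishes if $i+j<i'+j'$, and equals $a_{n_0+j-j'}$ if $i+j=i'+j'$. The resulting matrix is block triangular. In each term of the determinant of a diagonal block, the differences $j-j'$ add up to zero. By \eqref{eq:dominant}, the product of the diagonal entries has strictly larger absolute value than any other term. These determinants are thus nonzero, which proves the claim.

Now let $Q\in\mathcal P$ have degree less than $n/2$ and vanish on the atoms of $h^-$. Then $\int Q^2dh^+=\int Q^2dh=0$, so $Q$ vanishes on the whole support of $h$. By the claim, $Q=0$. Hence $h^-$ has at least as many atoms as there are monomials of degree less than $n/2$ in $\mathcal P$. By the symmetry $(i,j)\mapsto(n_1-i,n_0-j)$, their number is at least
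\[
\tfrac12\bigl((n_0+1)(n_1+1)-\min\{n_0,n_1\}-1\bigr)\ge\tfrac12n_0n_1+\tfrac14n .
\]
If $n\ge|\calK|^2$, this exceeds $N_*(\calK)$. Otherwise we conclude by \eqref{eq:n01}.
\end{proof}

\subsection{The threshold}

\begin{thm}\label{thm:recovery}
Let $d\ge1$, let $\omega$ have $N$ particles with complex weights, and let $\calK$ be a set of frames. Assume that, for every $k\in\calK$,
\begin{enumerate}
\item[(1)] frame $k$ is resolved;
\item[(2)] there is no cancellation at frame $k$, that is, $\norm{\pi_k\omega}=\norm\omega$.
\end{enumerate}
If $N<N_*(\calK)$, then $\omega$ is the unique solution of \eqref{eq:dyn}.
\end{thm}

\begin{proof}
Let $\lambda$ be feasible, with $\norm\lambda\le\norm\omega$. For $k\in\calK$ we have $\norm{\pi_k\lambda}\le\norm\lambda\le\norm{\pi_k\omega}$ by (2). By (1), $\pi_k\lambda=\pi_k\omega$, and equality holds throughout. Therefore
\[
\pi_k|\lambda|=|\pi_k\lambda|=|\pi_k\omega|=\pi_k|\omega| .
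\]
Two positions determine a trajectory and $|\calK|\ge2$, so $\lambda$ has finite support. Choose $\theta\in\R^d$ such that $(x,v)\mapsto(\theta\cdot x,\theta\cdot v)$ is injective on the union of the supports of $\lambda$ and $\omega$. The image of $|\lambda|-|\omega|$ under this map is invisible at $\calK$, and its negative part has at most $N$ atoms. Proposition~\ref{prop:lower} gives $|\lambda|=|\omega|$. Finally, as there is no cancellation, the phases of $\lambda$ and $\omega$ at an atom $z$ both equal the phase of $\pi_k\omega$ at $\pi_kz$.
\end{proof}

Assumption (2) always holds for positive weights. Theorems~\ref{thm:failure} and~\ref{thm:recovery}, together with Remark~\ref{rem:resolved}, therefore answer our question.

\begin{cor}
In every dimension $d$, as $m=2K+1\to\infty$,
\[
\Bigl(\frac18-o(1)\Bigr)m^2\le N(m)\le Cm^2\log^{13}m .
\]
\end{cor}

\subsection{Comments on the hypotheses of Theorem~\ref{thm:recovery}}

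The recovery theorem of \cite{AARW} assumes static dual certificates for all sign patterns. This forces the particles to occupy distinct positions, which gives (2), and it gives (1) by \cite[Proposition~A.1]{CF}. The absence of ghost particles may thus be dropped from that theorem whenever $N<N_*(\calK)$.

The arithmetic of the sampling times matters. The two sets of alternate vertices of a regular $2m$-gon have the same projections in $m$ directions (see \cite{AL}), so for suitable real sampling times $m$ particles are enough for failure.

Assumption (2) cannot be removed either. In the next example the snapshots are fixed discrete measures in the open cube, so (1) holds once $f_c$ is large.

\begin{prop}\label{prop:signed}
There is a measure $\omega$ with real weights and $O(m\log m)$ particles which, for every $f_c$, is not a minimizer of \eqref{eq:dyn}.
\end{prop}

\begin{proof}
Let $r=\lceil\log_2m\rceil+2$ and
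\[
u=\frac{1+X+\dots+X^{m-1}}m,\qquad g=2^{-r}(1-V)^ru^r .
\]
Then $g$ has total mass zero and $\norm g=1$. The snapshot $\pi_kg$ is obtained by setting $V=X^k$. Since $\norm{(1-X^k)u}=2|k|/m\le1$, we get $\norm{\pi_kg}\le2^{-r}\le1/(4m)$ for every frame $k$.

Let $\nu_k$ be the uniform probability measure on the segment $\{t(-k,1):0\le t\le H\}$, so that $\pi_k\nu_k=\delta_0$. The measure
\[
g'=g-g*(\delta_0-\nu_{-K})*\dots*(\delta_0-\nu_K)
\]
has the same snapshots as $g$. Expand the product and let $H\to\infty$. The terms with a single $\nu_k$ satisfy $\norm{g*\nu_k}\to\norm{\pi_kg}$. Every other term has norm at most $\norm{g*\nu_k*\nu_{k'}}$ for some $k\ne k'$. This tends to zero, because $\nu_k*\nu_{k'}$ is uniform on a growing parallelogram and $g$ has mass zero. Hence $\norm{g'}<1/2$ for large $H$.

Under the probability measure $|g|$, the variances of $x$ and $v$ are at most $rm^2$ and $r$. By Chebyshev's inequality, the restriction $\omega$ of $g$ to a box with $O(rm)$ lattice points satisfies $\norm{g-\omega}\le1/4$. The measure $g'-(g-\omega)$ has the same snapshots as $\omega$, and its norm is less than $3/4\le\norm\omega$. It remains to apply the map \eqref{eq:shrink}.
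\end{proof}

\section{Conclusion}\label{sec:conclusion}

For $m$ equally spaced and resolved frames, ghost particles appear with $m$ true particles, but $m^{2+o(1)}$ positive particles are necessary and sufficient for them to obstruct total variation minimization. When the weights can cancel, $O(m\log m)$ particles suffice.

Some questions remain open. We have not tried to optimize the power of the logarithm, and we do not know whether a logarithm is needed. The competing minimizer in Theorem~\ref{thm:failure} has $m^{3+o(1)}$ atoms, so the gap between \cite{Quad} and \cite{AL} for the two-sided problem is unchanged. Our construction lets particles coincide at some frames, and it would be interesting to know whether coincidences can be avoided. Finally, the results concern noiseless data, and Theorem~\ref{thm:recovery} gives no control of the stability constants.

\end{document}
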